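# Bayesian Contraction Rates from Prior Mass Alone for Periodic Langevin Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of the transition density of a stationary Langevin diffusion on the $d$-dimensional torus, with known diffusion coefficient, observed at a fixed time step. Available contraction rates need entropy or smoothness restrictions on the prior. We show that a rate holds without them. If the true potential has a Hölder continuous gradient, then every prior on continuous potentials that satisfies the Kullback–Leibler prior mass condition at rate $\epsilon_n$ has a posterior contracting at rate $\sqrt{\epsilon_n}$ in integrated Hellinger distance. For each $\epsilon_n=n^{-\gamma}$, $0<\gamma<1/2$, there is a prior for which this rate is exact. The proof bounds the squared Hellinger distance between laws of two consecutive observations by a single linear functional, uniformly over all potentials. It also shows that the minimax rate for testing the true potential against all continuous potentials is $n^{-1/4}$ in every dimension.

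*AMS subject classifications:* Primary 62G20; secondary 62M05, 62G10.

*Keywords:* Posterior contraction; transition density; discretely observed diffusion; minimax testing; homogenization.

## 1 Introduction

Consider the Langevin diffusion
$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t$$
on $\mathbb T=\mathbb R^d/\mathbb Z^d$, started from its stationary density $g_V\propto e^{-V}$. Its generator $L_V=g_V^{-1}\operatorname{div}(g_V\nabla\,\cdot)$ defines a reversible diffusion for every continuous $V$, and we take all of $C(\mathbb T)$ as the parameter space. For a fixed $\Delta>0$, the observations $X_i=Y_{i\Delta}$, $0\le i\le n$, form a Markov chain with transition density $f_V(y|x)$. Two consecutive observations have density
$$\bar f_V(x,y)=g_V(x)f_V(y|x).$$
The index $0$ refers to the true potential $V_0$. We assume throughout that $V_0\in C^{1,\alpha}(\mathbb T)$ for some $0<\alpha<1$.

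A prior $\Pi$ on $C(\mathbb T)$ gives the posterior
$$\Pi^n(A)=\frac{\int_AR_n(V)\,d\Pi(V)}{\int R_n(V)\,d\Pi(V)},\qquad R_n(V)=\frac{g_V(X_0)}{g_0(X_0)}\prod_{i=1}^n\frac{f_V(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}.$$
With $H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$, put
$$h^2(V)=\int H^2\big(f_V(\cdot|x),f_0(\cdot|x)\big)g_0(x)\,dx,\qquad K(V)=\iint\bar f_0\log\frac{\bar f_0}{\bar f_V}.$$
The prior mass condition at rate $\epsilon_n\ge n^{-1/2}$ is
$$\Pi\big(K(V)\le\epsilon_n^2\big)\ge e^{-n\epsilon_n^2}.\tag{1}$$
Our question is what (1) alone implies about the size of $h$ under the posterior.

For independent observations, mass near the truth does not even ensure Hellinger consistency [Barron et al., 1999]. General theorems therefore restrict the rest of the prior, either by a sieve of controlled entropy [Ghosal et al., 2000] or by summability of square roots of prior masses [Walker, 2004, Walker et al., 2007]. Tempering the likelihood removes the restriction but changes the posterior [Walker and Hjort, 2001, Zhang, 2006].

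Markov models inherit these restrictions in stronger form. The rates of Ghosal and van der Vaart [2007] need entropy bounds and uniform two-sided bounds on the transition densities. Antoniano-Villalobos and Walker [2015] obtain strong consistency by comparing the laws of two successive steps, and require summability over a cover in the supremum Hellinger distance. They single out discretely observed diffusions as an important application.

For such diffusions, van der Meulen and van Zanten [2013] prove weak consistency when the drifts are uniformly bounded and locally equicontinuous. Gugushvili and Spreij [2014] and Koskela et al. [2019] give extensions. Van der Meulen and van Zanten ask for exponentially powerful tests, as a route to stronger topologies and to rates. Rates were later obtained for smoothness priors by Nickl and Söhl [2017] and Nickl [2024], in models with unknown diffusivity, and by Giordano and Ray [2022] for the present model under continuous observation. All of these results limit the complexity of the prior.

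A simple example shows the obstacle and the way around it. Let
$$g_{a,k}(x)\propto g_0(x)\prod_{i=1}^d(1+a\cos2\pi kx_i),\qquad 0<a\le\tfrac12,\quad k\in\mathbb N.\tag{2}$$
Oscillating densities of this kind can track an independent sample [Walker et al., 2005]. They stay at distance of order $a$ from $g_0$, yet no test based on independent data separates them all from $g_0$. A diffusion, however, must cross the ripples between observations. For large $k$ it is slowed down by the factor $\sqrt{1-a^2}$, and this can be detected once $a^2\gg n^{-1/2}$.

Our main contribution is to show that every departure from $V_0$ leaves a trace of at least this size, however rough or large it is. We construct one bounded function $T$, with mean zero under $\bar f_0$, such that
$$H^2(\bar f_V,\bar f_0)\le C\iint T\,\bar f_V\quad\text{for all }V\in C(\mathbb T).\tag{3}$$
It follows that (1) alone gives contraction at rate $\sqrt{\epsilon_n}$, and that the minimax testing rate is $n^{-1/4}$. We prove that neither rate can be improved. To our knowledge, (3) and both rates are new, even for $d=1$.

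Section 2 proves (3). Section 3 treats the numerator and the denominator of the posterior and derives the contraction theorem. Section 4 gives the two sharpness results and an example with random series priors.

## 2 A linear bound on the distance from $f_0$

In this section we define $T$ and prove (3), first for the stationary density and then for the bivariate one. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $V_0,\alpha,\Delta,d$. Unmarked integrals and $L^p$ norms refer to Lebesgue measure.

Write $P_t^V=e^{tL_V}$. We use three classical facts.

**(A)** [Nash, 1958, Aronson, 1967] The operator $P^V_t$ has a symmetric kernel $q^V_t$ with respect to $g_V$, so that $f_V(y|x)=q^V_\Delta(x,y)g_V(y)$. For $\Delta/4\le t\le\Delta$, this kernel is bounded, bounded away from zero and Hölder continuous, with constants that depend on $V$ only through a bound on $\|V\|_\infty$.

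**(B)** [Schauder estimates; Lunardi, 1995] For $t>0$, $P^0_t$ is bounded from $L^2$ to $C^2$. If $\varphi\in C^{1,\alpha}$, then $P^0_t\varphi\to\varphi$ in $C^1$ as $t\to0$, and
$$\|P^0_t\varphi\|_{C^2}\lesssim t^{(\alpha-1)/2}\|\varphi\|_{C^{1,\alpha}},\qquad 0<t\le\Delta.$$
In particular, $\|q_t^0(x,\cdot)\|_{C^2}$ and $|\partial_tq^0_t|$ are uniformly bounded for $\Delta/2\le t\le\Delta$.

**(C)** [Calderón–Zygmund decomposition; Stein, 1970] Let $\mathcal G$ invert the Laplacian on functions of mean zero and vanish on constants. For matrix and vector fields $M,N\in L^2$, set
$$\mathcal RM=\sum_{i,j}\partial_i\partial_j\mathcal GM_{ji},\qquad \mathcal IN=\sum_j\partial_j\mathcal GN_j.$$
Both operators are bounded on $L^2$. The kernel of $\mathcal I$ is $O(|x|^{1-d})$, so $\mathcal I$ is also bounded from $L^1$ to $L^{2d/(2d-1)}$. For $0<s\le1$, decomposing $M$ at height $\|M\|_1/s$ gives a set $O$ and functions $F_1,F_2$ of mean zero with
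$$\mathcal RM=F_1+F_2,\qquad |O|\lesssim s,\qquad\|F_1\|_2^2\lesssim\frac{\|M\|_1^2}{s},\qquad\int_{O^c}|F_2|\lesssim\|M\|_1.$$

The first lemma reduces our estimates to smooth potentials. It also gives a convenient way to check (1).

**Lemma 2.1.** *If $\|U\|_\infty,\|V\|_\infty\le\Lambda$, then $\|\bar f_V-\bar f_U\|_2\le C_\Lambda\|V-U\|_\infty$. Moreover, $K(V)\lesssim\|V-V_0\|_\infty^2$ whenever $\|V-V_0\|_\infty\le1$.*

*Proof.* Let $w=g_V-g_U$, $u_s=P^V_s\varphi$ and $v_s=P^U_{\Delta-s}\psi$. Then
$$\frac{d}{ds}\int uv\,g_V=\int(u\dot v-\nabla u\cdot\nabla v)w,\qquad\frac d{ds}\int uv\,g_U=-\int(\dot uv+\nabla u\cdot\nabla v)w.$$
Integrate the first identity over $[0,\Delta/2]$ and the second over $[\Delta/2,\Delta]$. Their sum, minus $\int u_{\Delta/2}v_{\Delta/2}w$, equals
$$\iint\varphi(x)g_V(x)\,(q^V_\Delta-q^U_\Delta)(x,y)\,\psi(y)g_U(y)\,dx\,dy.$$
In each term, one of $\varphi,\psi$ is acted on by $P_t$, $\nabla P_t$ or $\partial_tP_t$ with $t\ge\Delta/2$. These operators have bounded Hilbert–Schmidt norm, by (A) and the spectral theorem. The other is acted on by $P_t$ or $\nabla P_t$, whose operator norm is $O(t^{-1/2})$ and hence integrable. Therefore $\|q^V_\Delta-q^U_\Delta\|_2\le C_\Lambda\|w\|_\infty$, which gives the first claim. The second follows from (A) and $K(V)\le\iint(\bar f_0-\bar f_V)^2/\bar f_V$. □

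Together with (A), this shows that $V\mapsto f_V$ is continuous in the uniform norms.

Let $e_k\in C^2$ be the eigenfunctions of $-L_0$, with eigenvalues $\lambda_k$. By (B), finite combinations of them approximate the functions $\cos2\pi x_i$ and $\sin2\pi x_i$ in $C^1$. We can therefore fix $k_0$ such that
$$\Sigma(x)=\sum_{k\le k_0}\nabla e_k(x)\nabla e_k(x)^{\top}$$
is positive definite for every $x$. With $s_k=\Delta|\nabla e_k|^2-(1+\lambda_k\Delta)e_k^2$, define
$$T(x,y)=\sum_{k\le k_0}\Big\{e^{\lambda_k\Delta}e_k(x)e_k(y)+\frac{s_k(x)+s_k(y)}2\Big\},\qquad\tau(V)=\iint T\bar f_V.\tag{4}$$
Here, as everywhere, $\Delta$ is the sampling step. For example, when $V_0=0$ we may take
$$T(x,y)=\sum_{i=1}^d\big\{e^{4\pi^2\Delta}\cos2\pi(y_i-x_i)-1\big\}.$$
Estimating functions built from eigenfunctions go back to Kessler and Sørensen [1999]. The role of the terms $s_k$ is to make $\tau$ nonnegative on the whole model.

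Until Theorem 2.1, fix a smooth $V$. Write $g=g_V$, $\tau=\tau(V)$ and $\|\zeta\|_g^2=\int(\zeta^2+|\nabla\zeta|^2)g$.

**Lemma 2.2.** *We have $\tau(V_0)=0$ and $0\le\tau\lesssim1$. For every $C^1$ vector field $b$ and every $\zeta\in H^1$,*
$$\Big|\int\big\{b\cdot\nabla\zeta+\zeta(\operatorname{div}b-\nabla V_0\cdot b)\big\}g\Big|\lesssim\sqrt\tau\,\|b\|_{C^1}\|\zeta\|_g.\tag{5}$$

*Proof.* Let $\sigma_k$ be the spectral measure of $e_k$ for $-L_V$ on $L^2(g)$. Then
$$\tau=\sum_{k\le k_0}\int_{[0,\infty)}\big\{e^{-\Delta(\lambda-\lambda_k)}-1+\Delta(\lambda-\lambda_k)\big\}\,d\sigma_k(\lambda).$$
The same formula holds at $V_0$ and gives $\tau(V_0)=0$. Also $\tau\le\|T\|_\infty$. Since $e^{-z}-1+z\ge z^2/(2+|z|)$,
$$\sum_{k\le k_0}\int\frac{(\lambda-\lambda_k)^2}{1+\lambda}\,d\sigma_k(\lambda)\lesssim\tau.$$
By the Cauchy–Schwarz inequality,
$$\Big|\int(\nabla e_k\cdot\nabla\zeta+\zeta L_0e_k)\,g\Big|\lesssim\sqrt\tau\,\|\zeta\|_g.$$
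Now $b=\sum_k c_k\nabla e_k$, where $c_k=b\cdot\Sigma^{-1}\nabla e_k$ satisfies $\|c_k\|_{C^1}\lesssim\|b\|_{C^1}$. Replace $\zeta$ by $c_k\zeta$ and sum over $k$. □

Put $\rho=g/g_0$, so that $\rho\asymp g$. In (5), take $b$ to be the $j$th coordinate vector divided by $g_0$. This gives $|\int\rho\,\partial_j\zeta|\lesssim\sqrt\tau\|\zeta\|_g$. The Riesz representation theorem then provides $\chi_j\in H^1$ such that, in the sense of distributions,
$$\partial_j\rho=\operatorname{div}(\rho\nabla\chi_j)-\rho\chi_j,\qquad\int(\chi_j^2+|\nabla\chi_j|^2)\rho\lesssim\tau.\tag{6}$$
This is a version of the construction of Stein kernels by Courtade et al. [2019]. For Lipschitz $v$, the product rule gives $\partial_j(v\rho)=\operatorname{div}M_j+N_j$, where
$$M_j=v\rho\nabla\chi_j,\qquad N_j=\rho(\partial_jv-\nabla\chi_j\cdot\nabla v-v\chi_j).\tag{7}$$
Consequently,
$$v\rho=\int v\rho+\mathcal RM+\mathcal IN.\tag{8}$$

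We have no uniform upper bound on $\rho$, and $\mathcal R$ is unbounded on $L^1$ when $d\ge2$. Positivity makes up for this. That idea comes from the constancy lemma of Allard [1986] and from De Philippis and Rindler [2016]. We need a form of it that loses nothing in the rate.

**Lemma 2.3.** *(i) For every $M\in L^2$, $\int\min\{(\mathcal RM)^2,1\}\lesssim\|M\|_1$.*

*(ii) If $v\ge0$ is Lipschitz and $M,N$ are given by (7), then for every measurable $S$,*
$$\int_Sv\rho\lesssim|S|\int v\rho+\|M\|_1+|S|^{1/(2d)}\|N\|_1.$$

*Proof.* Claim (i) is trivial if $\|M\|_1\ge1$. Otherwise use (C) with $s=\|M\|_1$.

For (ii), use (C) with $s=|S|$ and put $S'=S\cup O$, so that $|S'|\lesssim|S|$. Since $v\rho\ge0$ and $F_2$ has mean zero,
$$\int_Sv\rho\le\int_{S'}v\rho=|S'|\int v\rho+\int_{S'}F_1-\int_{\mathbb T\setminus S'}F_2+\int_{S'}\mathcal IN.$$
Hölder's inequality and the bounds in (C) finish the proof. □

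**Lemma 2.4.** $\int(\sqrt\rho-1)^2\lesssim\tau$.

*Proof.* If $\tau=0$, then $\rho=1$ by (6), so assume $\tau>0$. Let
$$\bar\rho=\int\rho\asymp1,\qquad y^2=\int(\sqrt\rho-\sqrt{\bar\rho})^2,\qquad\kappa=\tau+y\sqrt\tau\lesssim1.$$
The set $\Omega=\{\rho>4\bar\rho\}$ satisfies $\int_\Omega\rho\le4y^2$. Take $v=1$ in (7). By (6), the restrictions of $M,N$ to $\Omega^c$ have squared $L^2$ norm $O(\tau)$, and their restrictions to $\Omega$ have $L^1$ norm $O(y\sqrt\tau)$.

Apply (C) to $M1_\Omega$ with $s=\min(\kappa,1)$. Add $\mathcal R(M1_{\Omega^c})+\mathcal I(N1_{\Omega^c})$ to $F_1$, and add $\mathcal I(N1_\Omega)$ to $F_2$. By (8), we obtain $\rho-\bar\rho=F_1+F_2$, where both terms have mean zero and
$$\|F_1\|_2^2+|O|+\int_{O^c}|F_2|\lesssim\kappa.$$
On $O^c$ we use
$$(\sqrt\rho-\sqrt{\bar\rho})^2\lesssim\min\{|\rho-\bar\rho|^2,|\rho-\bar\rho|\}\le4F_1^2+2|F_2|.$$
On $O$ we use $(\sqrt\rho-\sqrt{\bar\rho})^2\le\rho+\bar\rho$ and
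$$\int_O\rho=\bar\rho|O|+\int_OF_1-\int_{O^c}F_2\lesssim\kappa.$$
Thus $y^2\lesssim\tau+y\sqrt\tau$, so $y^2\lesssim\tau$. Finally, $\sqrt\rho$ has norm one in $L^2(g_0)$, so $|\sqrt{\bar\rho}-1|\lesssim y$. □

This does not yet control the transition density, because a thin barrier can block the diffusion while hardly changing $g$. We cannot use (A), whose constants depend on $V$. Instead we prove an inequality of Nash type in which all the irregularity of $V$ enters through an error term. Let
$$B=\sum_j(\chi_j^2+|\nabla\chi_j|^2)+4(1-\rho^{-1/2})^2,\qquad G=\{1/4\le\rho\le4\}.$$
Then $B\ge1$ outside $G$, and $\int Bg\lesssim\tau$ by (6) and Lemma 2.4.

Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(z)=(1+|z|)^{-1-1/d}$. Such weights are familiar from equations with measure data [Boccardo and Gallouët, 1989]. We have $\Psi(z)\asymp\min(z^2,|z|)$ and $(\Psi')^2\le2\Psi$. For $z\in C^1(\mathbb T)$ and $m=d+2$, put
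$$\Phi=\int\Psi(z)g,\qquad D=\int\Psi''(z)|\nabla z|^2g,$$
$$E=\int(1+|z|)Bg+\sum_{k\in\mathbb Z^d}\frac{|\widehat{z\rho}(k)|^2}{(1+|k|)^{2m}}.$$

**Lemma 2.5.** *There is $\eta_0>0$, independent of $V$, such that whenever $\Phi\le\eta_0$ and $0<r\le1$,*
$$\Phi\lesssim(r^2+\Phi^{1/d})D+r^{-2m}E.$$

*Proof.* We first bound $Z=\int(|z|-1)_+\rho$. Let $\theta$ be the trapezoidal function equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,4)$. For $l\ge0$, put
$$v_l=2^l\theta(2^{-l}|z|),\qquad S_l=\{2^{l-1}\le|z|\le2^{l+2}\},$$
$$\Phi_l=2^l\int_{S_l}\rho,\qquad E_l=2^l\int_{S_l}B\rho,\qquad D_l=\int_{S_l}\Psi''(z)|\nabla z|^2\rho.$$
The sums of these three quantities over $l$ are $O(\Phi)$, $O(E)$ and $O(D)$. For $v=v_l$ in (7), the Cauchy–Schwarz inequality gives
$$\|M\|_1\lesssim\sqrt{\Phi_lE_l},\qquad\|N\|_1\lesssim\sqrt{\Phi_lE_l}+2^{l/(2d)}\sqrt{(\Phi_l+E_l)D_l}.$$
Also $|S_l\cap G|\lesssim2^{-l}\Phi$ and $\int_{G^c}v_l\rho\le E_l$. Lemma 2.3(ii), applied to $S_l\cap G$, yields
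$$\int v_l\rho\lesssim E_l+\Phi\Phi_l+\sqrt{\Phi_lE_l}+\Phi^{1/(2d)}\sqrt{(\Phi_l+E_l)D_l}.$$
Since $(|z|-1)_+\le2\sum_lv_l$, summation gives
$$Z\lesssim E+\Phi^2+\sqrt{\Phi E}+\sqrt{(\Phi+E)\Phi^{1/d}D}.\tag{9}$$

Next let $v=\max\{-1,\min(z,1)\}$ in (7). Write $M=M'+M''$ and $N=N'+N''$, with $M'=M1_G$ and $N'_j=\rho(\partial_jv-v\chi_j)1_G$. Because $\rho\le4$ on $G$ and $B\ge1$ elsewhere,
$$\|M'\|_2^2+\|M''\|_1\lesssim E,\qquad\|N'\|_2^2\lesssim D+E,\qquad\|N''\|_1\lesssim E+\sqrt{ED}.$$
Let $\mathcal S$ be the Fourier multiplier $e^{-r^2|k|^2}$. It is a contraction on $L^1$ and commutes with $\mathcal R$. Moreover,
$$\|\mathcal S(z\rho)\|_2^2\lesssim r^{-2m}E,\qquad\|(1-\mathcal S)\mathcal IN'\|_2\lesssim r\|N'\|_2.$$
By (8),
$$v\rho=\mathcal S(z\rho)-\mathcal S((z-v)\rho)+(1-\mathcal S)(\mathcal RM+\mathcal IN).$$
Bound the term containing $M''$ by Lemma 2.3(i), and use $\min(t^2,1)\le|t|$ for the terms containing $z-v$ and $N''$. Since $\sqrt{ED}\le r^2D+r^{-2}E$, this gives
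$$\int\min\{(v\rho)^2,1\}\lesssim Z+r^2D+r^{-2m}E.$$
Now $v^2\rho\le4\min\{(v\rho)^2,1\}+B\rho$ and $\Psi(z)\lesssim v^2+(|z|-1)_+$. Therefore
$$\Phi\lesssim Z+r^2D+r^{-2m}E.$$
Insert (9) and apply Young's inequality to the square roots. For small $\eta_0$, the term $\Phi^2$ can be absorbed on the left. □

**Theorem 2.1.** *Let $V_0\in C^{1,\alpha}(\mathbb T)$ and let $T$ be given by (4). There is a constant $C$ such that*
$$H^2(\bar f_V,\bar f_0)\le C\,\tau(V)\qquad\text{for every }V\in C(\mathbb T).$$

*Proof.* By Lemma 2.1 we may take $V$ smooth, and by Lemma 2.4 we may assume $\tau>0$.

We begin with a weak estimate. For $\varphi\in C^{1,\alpha}$, let $y_t=P^V_t\varphi-P^0_t\varphi$. Using (B), and (5) with $b=\nabla P_t^0\varphi$,
$$\begin{aligned}\frac12\frac d{dt}\int y_t^2g&\le-\int|\nabla y_t|^2g+C\sqrt\tau\,t^{(\alpha-1)/2}\|\varphi\|_{C^{1,\alpha}}\|y_t\|_g\\&\le\int y_t^2g+C\tau\,t^{\alpha-1}\|\varphi\|^2_{C^{1,\alpha}}.\end{aligned}$$
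Gronwall's lemma gives
$$\int(P_t^V\varphi-P_t^0\varphi)^2g\lesssim\tau\|\varphi\|^2_{C^{1,\alpha}},\qquad t\le\Delta.\tag{10}$$

Fix $x$, and let $\eta\le1$ be a constant to be chosen. For $\Delta/2\le t\le\Delta$, put
$$z_t=\eta\{q_t^V(x,\cdot)-q^0_t(x,\cdot)\},$$
and write $\Phi(t),D(t),E(t)$ for its three functionals. Define
$$\varepsilon(x)=\tau+\int_{\Delta/2}^\Delta E(t)\,dt.$$
We claim that
$$\int\varepsilon(x)g(x)\,dx\lesssim\tau.\tag{11}$$
For the first term of $E$, this follows from $\int q_t^V(x,y)g(x)\,dx=1$, the boundedness of $q_t^0$ and $\int Bg\lesssim\tau$. For the second, take $\varphi(y)=e^{-2\pi ik\cdot y}/g_0(y)$. Then
$$\widehat{z_t\rho}(k)=\eta\Big\{P^V_t\varphi(x)-P^0_t\varphi(x)+\int\varphi\,q^0_t(x,\cdot)(g_0-g)\Big\}.$$
By (10) and Lemma 2.4, its mean square under $g(x)\,dx$ is $O(\tau(1+|k|)^4)$. Since $2m-4>d$, (11) follows.

Next, (5) with $b=\nabla q_t^0(x,\cdot)$ and $\zeta=\Psi'(z_t)$ gives
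$$\Phi'\le-D+C\sqrt\tau\sqrt{D+2\Phi}\le-\tfrac12D+\Phi+C\tau.$$
Hence, for $t\le t'$,
$$\Phi(t')+\int_t^{t'}D\lesssim\Phi(t)+\tau.\tag{12}$$
Also $\Phi(t)\lesssim\int|z_t|g$, so $\Phi(t)\le C_0\eta$. None of these constants depends on $\eta$. We require $C_0\eta\le\eta_0$, so that Lemma 2.5 applies at all times.

Write $\varepsilon=\varepsilon(x)$. Suppose that $\Phi(t)\le p$ for some $p\ge\varepsilon$, and that $t+u\le\Delta$. By (12) and Lemma 2.5,
$$\Phi(t+u)\lesssim\tau+\frac1u\int_t^{t+u}\Phi\lesssim\frac1u\big\{(r^2+p^{1/d})p+r^{-2m}\varepsilon\big\}.$$
Choose $r^{2m+2}=\varepsilon/p$. It follows that $\Phi(t+u)\le p/2$ for
$$u=C_1\big\{p^{1/d}+(\varepsilon/p)^{1/(m+1)}\big\},$$
provided $t+u\le\Delta$.

Start at $t=\Delta/2$ with $p=C_0\eta$, and repeat this halving as long as $p\ge A\varepsilon$, where $A\ge1$. Both parts of $u$ sum geometrically, so the total time needed is $O(\eta^{1/d}+A^{-1/(m+1)})$. Fix $\eta$ small and $A$ large enough to make this at most $\Delta/2$. Then $\Phi\le A\varepsilon$ at some time in $[\Delta/2,\Delta]$, and (12) gives $\Phi(\Delta)\lesssim\varepsilon(x)$.

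Since $q^0_\Delta$ is bounded away from zero, $(\sqrt{q_\Delta^V}-\sqrt{q_\Delta^0})^2\lesssim\Psi(z_\Delta)$. Thus (11) yields
$$\iint\Big(\sqrt{q_\Delta^V}-\sqrt{q_\Delta^0}\Big)^2g(x)g(y)\,dx\,dy\lesssim\tau.$$
By Lemma 2.4, the square roots of $q^0_\Delta(x,y)g(x)g(y)$ and $\bar f_0(x,y)$ differ by $O(\sqrt\tau)$ in $L^2$. The triangle inequality completes the proof. □

## 3 Posterior Contraction

We now turn Theorem 2.1 into an exponential bound, and from there into a bound on the posterior.

### 3.1 Preliminaries and notation

Let $\mathbb P_V$ and $\mathbb E_V$ refer to the stationary chain with potential $V$, and write
$$T_n=\frac1n\sum_{i=1}^nT(X_{i-1},X_i),\qquad I_n=\int R_n(V)\,d\Pi(V).$$

Bounds on $h$ also apply to the potential itself, because
$$\inf_{t\in\mathbb R}\int\min\{(V-V_0-t)^2,1\}\lesssim h^2(V).\tag{13}$$
Indeed, let $\ell(x,y)=\log\{f_V(y|x)/f_0(y|x)\}$. Reversibility gives
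$$\ell(x,y)-\ell(y,x)=(V-V_0)(x)-(V-V_0)(y).$$
Since $\min(\ell^2,1)\lesssim(e^{\ell/2}-1)^2$ and $\bar f_0$ is bounded away from zero, $\iint\min(\ell^2,1)\lesssim h^2(V)$. Choosing a suitable $y$ gives (13).

### 3.2 The numerator

The alternatives may mix arbitrarily slowly, so $T_n$ need not be close to its mean $\tau(V)$. We use the operator method for reversible chains [Donsker and Varadhan, 1975, Lezaud, 1998]. The key point is that an almost invariant tilt of a Langevin diffusion is close to another Langevin diffusion, to which Theorem 2.1 applies with the same constant.

**Lemma 3.1.** *There are $c_0,C>0$ such that, for all $n\ge1$, $V\in C(\mathbb T)$ and $|\beta|\le1$,*
$$\mathbb E_V\exp\big\{c_0nh^4(V)-nT_n^2\big\}\le1,\qquad\mathbb E_0e^{\beta nT_n}\le e^{Cn\beta^2}.\tag{14}$$

*Proof.* Write $P=P_\Delta^V$, and take norms and inner products in $L^2(g_V)$. The operator
$$Qu(x)=\int e^{-\beta T(x,y)}u(y)f_V(y|x)\,dy$$
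is self-adjoint and has a positive kernel. Hence
$$\mathbb E_Ve^{-\beta nT_n}=\langle1,Q^n1\rangle\le\|Q\|^n,\qquad\|Q\|=\sup_{u\ge0,\ \|u\|=1}\langle u,Qu\rangle.$$
For such a $u$, let
$$\delta=1-\langle u,Pu\rangle=\frac12\iint(u(x)-u(y))^2\bar f_V,\qquad t_u=\iint u(x)u(y)\,T\bar f_V.$$
Since $T$ is bounded,
$$\langle u,Qu\rangle\le1-\delta-\beta t_u+C\beta^2.\tag{15}$$

If $V=V_0$, the spectral gap gives $\|u-1\|^2\le2(1-\langle u,1\rangle^2)\lesssim\delta$. Since $\tau(V_0)=0$, we get $|t_u|\lesssim\sqrt\delta$. Maximizing (15) over $\delta$ proves the second inequality in (14).

For the first inequality we may take $V$ smooth, by Lemma 2.1. We claim that
$$t_u\ge ch^2(V)-C\sqrt\delta.\tag{16}$$
This is trivial for $\delta>1/4$, since $h$ and $t_u$ are bounded. Otherwise let $v=Pu/\|Pu\|$, which is smooth and positive. The spectral theorem gives
$$\|u-Pu\|^2\le\delta,\qquad\|Pu\|\ge1-\delta,\qquad\Delta\int|\nabla Pu|^2g_V\le\delta.$$
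So $\|u-v\|\le2\sqrt\delta$ and $\Delta\int|\nabla v|^2g_V\le2\delta$.

Let $U=V-2\log v$, so that $g_U=v^2g_V$. Write $g_Uf_V$ for the density $g_U(x)f_V(y|x)$. By Girsanov's theorem, the Kullback–Leibler divergence of $\bar f_U$ from $g_Uf_V$ is at most
$$\frac\Delta4\int|\nabla U-\nabla V|^2g_U=\Delta\int|\nabla v|^2g_V\le2\delta.$$
Furthermore,
$$\iint|u(x)u(y)-v^2(x)|\bar f_V\le\sqrt{2\delta}+2\|u-v\|\lesssim\sqrt\delta.$$
With Pinsker's inequality, these bounds give $t_u\ge\tau(U)-C\sqrt\delta$. On the other hand, Theorem 2.1 applied to $U$ gives
$$h(V)=H(g_0f_V,\bar f_0)\le H(g_0,g_U)+H(g_Uf_V,\bar f_U)+H(\bar f_U,\bar f_0)\lesssim\sqrt{\tau(U)}+\sqrt\delta.$$
This proves (16).

Combining (15) and (16), for $0\le\beta\le1$,
$$\mathbb E_Ve^{-\beta nT_n}\le\exp\{n(-c\beta h^2(V)+C\beta^2)\}.$$
Finally, use $\beta T_n\le T_n^2+\beta^2/4$ and take $\beta$ to be a small constant multiple of $h^2(V)$. □

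### 3.3 The denominator

Only the standard resolvability bound is needed [see Barron, 1999].

**Lemma 3.2.** *For every $\epsilon>0$,*
$$\mathbb E_0\log(1/I_n)\le n\epsilon^2-\log\Pi(K(V)\le\epsilon^2).$$

*Proof.* By the chain rule for divergences, $-\mathbb E_0\log R_n(V)\le nK(V)$. Restrict $I_n$ to $\{K\le\epsilon^2\}$ and apply Jensen's inequality to the normalized restriction of $\Pi$. □

### 3.4 Posterior contraction

The two lemmas combine into a bound that holds for every prior and every sample size.

**Theorem 3.1.** *Let $V_0\in C^{1,\alpha}(\mathbb T)$. There is a constant $C$ such that, for every Borel prior $\Pi$ on $C(\mathbb T)$ and every $n\ge1$,*
$$\mathbb E_0\int h^4(V)\,d\Pi^n(V)\le C\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{1-\log\Pi(K(V)\le\epsilon^2)}n\Big\}.\tag{17}$$
*In particular, if (1) holds with $n\epsilon_n^2\ge1$, then for every $M>0$,*
$$\mathbb E_0\Pi^n\big(h(V)>M\sqrt{\epsilon_n}\big)\le3C/M^4.$$

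*Proof.* Let
$$J_n=\int\exp\{c_0nh^4(V)-nT_n^2\}R_n(V)\,d\Pi(V).$$
Lemma 3.1 and Fubini's theorem give $\mathbb E_0J_n\le1$, so $\mathbb E_0\log J_n\le0$. Jensen's inequality under the posterior gives
$$c_0n\int h^4\,d\Pi^n\le nT_n^2+\log J_n+\log(1/I_n).$$
The second bound in (14), with $\beta=\pm n^{-1/2}$, shows that $\mathbb E_0nT_n^2\lesssim1$. Taking expectations and applying Lemma 3.2 proves (17). The last claim is Markov's inequality. □

Antoniano-Villalobos and Walker [2015] omit the density of $X_0$ from the likelihood. That posterior is the one obtained by starting every chain from $g_0$. Under this initial law, the Cauchy–Schwarz inequality and (14) bound the mean of $\exp\{(c_0nh^4-nT_n^2)/2\}$ by
$$\Big(\int g_0^2/g_V\Big)^{1/2}\lesssim e^{(\max V-\min V)/2}.$$
The same proof therefore gives (17) for that posterior, with the additional term $Cn^{-1}\log\int e^{(\max V-\min V)/2}\,d\Pi$.

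## 4 Illustrations

The first two examples show that the exponents in Section 3 are exact. The third applies Theorem 3.1 to priors with unrestricted tails.

### 4.1 Oscillating Potential Model

Let $V_{a,k}=-\log g_{a,k}$, with $g_{a,k}$ as in (2). Let $p^n_{a,N}$ be the density of $(X_0,\dots,X_n)$ under $V_{a,k}$, averaged over $N<k\le2N$. Put $\sigma=\sqrt{1-a^2}$. Let $p^n_a$ be the density obtained by sampling the true diffusion with step $\sigma\Delta$, so that $p_0^n$ is the true density.

**Lemma 4.1.** *Let $0<a\le1/2$. Then $h(V_{a,k})\ge a/6$ for all large $k$. For fixed $n$, $p^n_{a,N}\to p^n_a$ almost everywhere and in $L^1$ as $N\to\infty$. Moreover,*
$$\mathbb E_0[p^n_0/p^n_a]\le e^{Cna^4}.\tag{18}$$

*Proof.* We use the oscillating test functions of periodic homogenization [Bensoussan et al., 1978]. Let $\psi(t)=1+a\cos2\pi t$. Since $\int_0^11/\psi=1/\sigma$, there is a periodic $\xi$ with $\psi(1+\xi')=\sigma$.

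For $\varphi\in L^2$, the functions $u_k=(1-L_{V_{a,k}})^{-1}\varphi$ are bounded in $H^1$. Let $u\in H^1$ be an $L^2$ limit point. For smooth $\zeta$, test the equation for $u_k$ with
$$\zeta_k=\zeta+k^{-1}\sum_i\xi(kx_i)\partial_i\zeta.$$
Uniformly on $\mathbb T$,
$$g_{a,k}\,\partial_i\zeta_k=\sigma g_0\,\partial_i\zeta\prod_{j\ne i}\psi(kx_j)+o(1).$$
The product does not depend on $x_i$. Integrating by parts in $x_i$ and passing to the limit gives $\int u(\zeta-\sigma L_0\zeta)g_0=\int\varphi\zeta g_0$. Thus the resolvents converge strongly to $(1-\sigma L_0)^{-1}$.

Approximating the semigroup by polynomials in the resolvent gives $P_\Delta^{V_{a,k}}\to P^0_{\sigma\Delta}$ strongly. The kernels are bounded and equicontinuous by (A), and $g_{a,k}\to g_0$ weakly. Hence $q_\Delta^{V_{a,k}}\to q^0_{\sigma\Delta}$ uniformly.

It follows that
$$\iint\cos(2\pi ky_1)\{f_{V_{a,k}}(y|x)-f_0(y|x)\}g_0(x)\,dx\,dy\to a/2.$$
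The left side is at most $2\sqrt2\,h(V_{a,k})$, which proves the first claim.

For almost every sample, its $(n+1)d$ coordinates and $1$ are rationally independent. By Weyl's theorem, the average over $N<k\le2N$ of $\prod_{l,i}\psi(kX_{l,i})$ then tends to $1$. This gives convergence almost everywhere, and Scheffé's lemma gives convergence in $L^1$.

Finally, $\|q^0_{\sigma\Delta}-q^0_\Delta\|_\infty\lesssim a^2$ by (B). So each transition contributes a factor of at most $1+Ca^4$ to the expectation in (18). □

Define the minimax testing error
$$r_n(\epsilon)=\inf_\phi\Big\{\mathbb E_0\phi+\sup_{V\in C(\mathbb T):\,h(V)\ge\epsilon}\mathbb E_V(1-\phi)\Big\},$$
where $\phi$ ranges over all tests based on $X_0,\dots,X_n$.

**Theorem 4.1.** *Let $V_0\in C^{1,\alpha}(\mathbb T)$. For all $n\ge1$ and $0<\epsilon\le1/12$,*
$$\max\big\{\tfrac12e^{-Cn\epsilon^4},\ 1-C\sqrt n\,\epsilon^2\big\}\le r_n(\epsilon)\le3e^{-cn\epsilon^4}.$$
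*Thus the minimax separation rate is $n^{-1/4}$ in every dimension.*

*Proof.* Reject when $T_n^2>c_0\epsilon^4/2$. The upper bound follows from (14) and Markov's inequality.

For the lower bound, take $a=6\epsilon$. Lemma 4.1 gives $r_n(\epsilon)\ge\int\min(p_0^n,p_a^n)$. By (18), the Kullback–Leibler divergence of $p_0^n$ from $p^n_a$ is $O(n\epsilon^4)$. Now apply the Bretagnolle–Huber and Pinsker inequalities. □

The same rate occurs when testing an unrestricted vector of $n$ Gaussian means with known variance [Baraud, 2002]. The known diffusion coefficient plays the part of the known variance, and it is essential. If the diffusions $V_{a,k}$ may run at speed $1/\sigma$, the proof of Lemma 4.1 shows that their mixtures converge to $p_0^n$ itself, while $h\ge a/6$ still holds. The minimax testing error at separation $a/6$ is then $1$ for every $n$.

### 4.2 A Prior Attaining the Square Root

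By Lemma 2.1 and Theorem 3.1, the posterior in the next result contracts at rate $\sqrt{\epsilon_n}$. We show that it contracts no faster.

**Theorem 4.2.** *Let $V_0\in C^{1,\alpha}(\mathbb T)$ and $\epsilon_n=n^{-\gamma}$, where $0<\gamma<1/2$. There are a prior $\Pi$, not depending on $n$, and constants $c,C>0$, which may depend on $\gamma$, such that*
$$\Pi(\|V-V_0\|_\infty\le\epsilon_n)\ge e^{-Cn\epsilon_n^2}\quad\text{for all }n,$$
*while $\Pi^n(h(V)\ge c\sqrt{\epsilon_n})\to1$ in $\mathbb P_0$-probability.*

*Proof.* For $j\ge0$ and a constant $0<\eta\le1/4$ to be chosen, put
$$\delta_j=2^{-j\gamma},\qquad\omega_j=2^j\delta_j^2,\qquad a_j=\sqrt{\eta\delta_j},\qquad U_j=V_0+\delta_j\cos2\pi x_1.$$
Let $\Pi_j$ be uniform on $\{V_{a_j,k}:N_j<k\le2N_j\}$. By Lemma 4.1, we can choose $N_j$ so that $h\ge a_j/6$ on this set and
$$\mathbb P_0\big(p^n_{a_j,N_j}<p^n_{a_j}/2\big)\le2^{-j}\quad\text{for all }n<2^{j+1}.$$
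Give weight $e^{-\omega_j}$ to the point $U_j$ and weight $e^{-\eta^2\omega_j}$ to $\Pi_j$. Let $\Pi$ be the normalized sum. The normalizing constant cancels in the posterior, so we omit it there.

Suppose $2^j\le n<2^{j+1}$. The atom $U_{j+1}$ gives the required prior mass. By (18) and Markov's inequality, the component $\Pi_j$ contributes at least
$$\tfrac12e^{-C_1\eta^2\omega_j}\tag{19}$$
to the denominator, with probability tending to one. Here $C_1$ does not depend on $\eta$.

For the atoms we use the two-step bound of Antoniano-Villalobos and Walker [2015, inequality (9)]. It states that the Hellinger affinity between the laws of two successive steps from $x$, under $f$ and under $f_0$, is at most
$$\Big\{1-\int H^2\big(f(\cdot|y),f_0(\cdot|y)\big)f_0(y|x)\,dy\Big\}^{1/2}.$$
We have $f_0(y|x)\gtrsim g_0(y)$, and $h(U_i)\gtrsim\delta_i$ by (13). Hence $\mathbb E_0R_n(U_i)^{1/2}\le e^{-cn\delta_i^2}$ for $n\ge2$. Since $\omega_i\ge\omega_j$ for $i\ge j$, and $n\delta_i^2\ge\omega_j$ for $i<j$,
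$$\mathbb E_0\Big\{\sum_ie^{-\omega_i}R_n(U_i)\Big\}^{1/2}\le\sum_ie^{-\omega_i/2-cn\delta_i^2}\le Ce^{-c_2\omega_j},$$
with $c_2$ independent of $\eta$. So the atoms contribute at most $e^{-c_2\omega_j}$, with probability tending to one. Fix $\eta$ with $C_1\eta^2<c_2$, which makes this negligible compared with (19).

Finally, fix an integer $l$ with $2^{l(1-2\gamma)}>C_1$. The expected contribution of the components $\Pi_i$ with $i>j+l$ is $O(e^{-\eta^2\omega_{j+l}})$, which is also negligible. The posterior therefore concentrates on the components $\Pi_i$ with $i\le j+l$. On these, $h\ge a_{j+l}/6\ge c\sqrt{\epsilon_n}$. □

### 4.3 Random Series Model

Let $V$ be a trigonometric polynomial of random degree $J$, where $\Pi(J=j)\ge\exp\{-C j^d\log(j+1)\}$ for $j\ge1$. Let its coefficients be independent, with a common continuous and positive density. Both the degree and the coefficients may have arbitrarily heavy tails.

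Suppose $V_0$ has Hölder smoothness $s>1$. Jackson's theorem approximates it uniformly to within $\epsilon/2$ by a polynomial of degree $j\asymp\epsilon^{-1/s}$ with bounded coefficients. Matching each coefficient to within a small multiple of $\epsilon j^{-d}$ gives, for small $\epsilon$,
$$\log\Pi(\|V-V_0\|_\infty\le\epsilon)\ge-C'\epsilon^{-d/s}\log(1/\epsilon),$$
where $C'$ depends also on $s$ and the prior. Lemma 2.1 and Theorem 3.1 give contraction at rate
$$(\log n/n)^{s/(4s+2d)}.$$
The same rate holds for every mixture that gives this prior a fixed positive weight, whatever its other components are.

## 5 Discussion

Theorems 3.1 and 4.2 determine what prior mass guarantees in the periodic Langevin model: the square root of the usual rate, and in general no more. Additional conditions on the prior remain useful for obtaining faster rates, but they are not needed to obtain a rate in a strong metric.

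The reason lies in the dependence between observations. Theorem 2.1 shows that a single linear constraint on the law of two consecutive observations defines a Hellinger neighbourhood of $f_0$. This has a use outside Bayesian inference as well. By (14), whichever continuous potential $V$ generates the data,
$$c_0h^4(V)\le T_n^2+n^{-1}\log(1/\delta)$$
with probability at least $1-\delta$. The data can therefore certify that a prespecified model $V_0\in C^{1,\alpha}$ is close to the truth, with no assumption on the smoothness of the truth.

The proofs use reversibility, a known diffusion coefficient and a compact state space, and the constants depend on $V_0$ in a way we have not made explicit. Section 4.1 shows that the tests cannot exist if the diffusion coefficient is unknown. We leave open whether the same exponents hold for confining potentials on $\mathbb R^d$.

## References

W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. *Proc. Sympos. Pure Math.*, 44:1–28, 1986.

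I. Antoniano-Villalobos and S. G. Walker. Bayesian consistency for Markov models. *Sankhyā A*, 77:106–125, 2015.

D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.*, 73:890–896, 1967.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics*, 6:27–52, 1999.

A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, 27:536–561, 1999.

A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 87:149–169, 1989.

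T. A. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. Henri Poincaré Probab. Stat.*, 55:777–790, 2019.

G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184:1017–1039, 2016.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28:1–47, 1975.

S. Ghosal and A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, 35:192–223, 2007.

S. Ghosal, J. K. Ghosh, and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531, 2000.

M. Giordano and K. Ray. Nonparametric Bayesian inference for reversible multidimensional diffusions. *Ann. Statist.*, 50:2872–2898, 2022.

S. Gugushvili and P. Spreij. Nonparametric Bayesian drift estimation for multidimensional stochastic differential equations. *Lith. Math. J.*, 54:127–141, 2014.

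M. Kessler and M. Sørensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. *Bernoulli*, 5:299–314, 1999.

J. Koskela, D. Spanò, and P. A. Jenkins. Consistency of Bayesian nonparametric inference for discretely observed jump diffusions. *Bernoulli*, 25:2183–2205, 2019.

P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 8:849–867, 1998.

A. Lunardi. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser, 1995.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 52:519–549, 2024.

R. Nickl and J. Söhl. Nonparametric Bayesian posterior contraction rates for discretely observed scalar diffusions. *Ann. Statist.*, 45:1664–1693, 2017.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

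F. van der Meulen and H. van Zanten. Consistent nonparametric Bayesian inference for discretely observed scalar diffusions. *Bernoulli*, 19:44–63, 2013.

S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 32:2028–2043, 2004.

S. Walker and N. L. Hjort. On Bayesian consistency. *J. R. Stat. Soc. B*, 63:811–821, 2001.

S. Walker, A. Lijoi, and I. Prünster. Data tracking and the understanding of Bayesian consistency. *Biometrika*, 92:765–778, 2005.

S. Walker, A. Lijoi, and I. Prünster. On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.*, 35:738–746, 2007.

T. Zhang. From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34:2180–2210, 2006.
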